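# The kernel specification test with regressors of arbitrary persistence and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the self-normalized kernel U-statistic of Wang and Phillips (2012) has a standard normal null limit for a class of regressors defined without reference to long-run behavior. The regressor may have any dimension. It may be stationary, mildly, nearly or fractionally integrated, nonlinear, heavy tailed or transient, and its innovations may be correlated with the equation errors. The proof uses no invariance principle and no local time. For a scalar near unit root regressor, the admissible bandwidths extend from $n^{-1/2}\ll h\ll n^{-1/4}(\log n)^{-1/2}$ to $n^{-3/2}\ll h\ll1$, and the lower limit is sharp. A counterexample shows that the earlier theorem needs a further condition on the endogeneity.

## 1. Introduction

A parametric regression function can be checked by asking whether residuals at nearby values of the regressor tend to agree. Kernel-weighted U-statistics make this comparison, and their null distribution is well understood for independent and mixing data [Zheng (1996), Fan and Li (1999)]. Economic regressors are often far more persistent, and the form of their persistence is rarely known.

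Gao et al. (2009a, 2009b) obtained normal limits for a random walk regressor. Wang and Phillips (2012), hereafter WP, treated a scalar near unit root regressor whose short memory innovations may be correlated with the errors. Their Theorem 3.1, the closest result to ours, requires $nh^2\to\infty$ and $nh^4\log^2n\to0$.

Later work has mostly turned to other statistics [Wang and Phillips (2016), Dong et al. (2017), Wang and Zhu (2020)]. Duffy (2020) and Duffy and Kasparis (2021) obtain robustness to persistence for tests based on kernel estimates at finitely many points. Mosaferi, Kaiser and Nordman (2024) subsample the WP statistic under long memory, assuming that it has a limit law. Chen (2008) studies a lattice analogue in every dimension, with errors independent of the walk.

The difficulty is that the variance of the statistic can remain random in the limit, and it depends on shocks that also drive the errors. The usual remedy is to express this variance as a functional of a limit process and then apply a mixed normal martingale theorem, as in WP and Wang (2014). Each class of regressors then needs its own theory. For two or more integrated regressors, the self-intersection local time used by WP is infinite.

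This paper makes two contributions. First, we prove asymptotic normality of the unmodified statistic without finding a limit for its variance. The summands of the statistic oscillate at scale $h$ in the current value of the regressor. We show that the martingale coefficients of the variance are almost constant at that scale, whatever the long-run dynamics. This suffices for asymptotic independence. Second, we give a model that satisfies all the assumptions of WP and in which the statistic is not asymptotically normal. This explains an extra condition that we place on the errors.

Section 2 states the assumptions and Section 3 the main results. Section 4 contains the inequality for martingale coefficients, which does not involve the test statistic. The remaining proofs are in Section 5.

## 2. Model and assumptions

Let
$$y_{t+1}=f(x_t)+u_{t+1},\qquad x_t\in\mathbb R^d,\quad 1\le t\le n.$$
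The null hypothesis is $H_0:f(\cdot)=f(\cdot,\theta)$ for some $\theta$. With $\hat u_{t+1}=y_{t+1}-f(x_t,\hat\theta)$ and $K_{st}=K[(x_t-x_s)/h]$, put
$$S_n=\sum_{s\ne t}\hat u_{s+1}\hat u_{t+1}K_{st},\qquad V_n^2=\sum_{s\ne t}\hat u_{s+1}^2\hat u_{t+1}^2K_{st}^2,\qquad Z_n=\frac{S_n}{\sqrt2\,V_n},$$
where $0/0=0$. The tendency of the regressor to revisit its past values is measured by
$$R_n=\#\{(s,t):1\le s,t\le n,\ |x_s-x_t|\le1\}\in[n,n^2].$$

The whole model may change with $n$, apart from $d$, $K$ and two constants $C_0$ and $\gamma\in(0,1]$. Write $\psi(x)=(1+|x|)^{-d-\gamma}$. The notation $X_n\asymp_PY_n$ means that both ratios are $O_P(1)$.

**Assumption 1.** (i) The innovation $\epsilon_t\in\mathbb R^d$ is adapted to a filtration $(\mathcal F_t)_{t\ge0}$, is independent of $\mathcal F_{t-1}$, and has density $p_{0t}$.

(ii) For $\mathcal F_0$-measurable functions $\mu_t$ and $\nu_t$,
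$$z_t=\mu_t(z_1,\dots,z_{t-1})+\epsilon_t,\qquad x_t=\nu_t(z_1,\dots,z_{t-1})+z_t.$$
In the argument $z_{t-j}$, these functions have Lipschitz constants $a_j$ and $a_j'$, respectively, where $\sum_j(a_j+a'_j)\le C_0$.

(iii) Either $a_j=0$ for $j>C_0$, or $\|\sqrt{p_{0t}(\cdot+y)}-\sqrt{p_{0t}}\|_{L^2}\le C_0|y|$ for all $t$ and $y$.

**Assumption 2.** (i) $(u_t,\mathcal F_t)$ is a martingale difference sequence, $\sigma_t^2=E(u_t^2\mid\mathcal F_{t-1})\ge1/C_0$ is nonrandom, and for Borel sets $A$,
$$E\{(1+u_t^4)1(\epsilon_t\in A)\mid\mathcal F_{t-1}\}\le C_0\int_A\psi .$$

(ii) For $k=0,1$ there are nonrandom functions $p_{kt}$ such that
$$E\{u_t^k1(\epsilon_t\in A)\mid\mathcal F_{t-1}\}=\int_Ap_{kt},\qquad |p_{kt}(e+y)-p_{kt}(e)|\le C_0|y|^\gamma\psi(e)\quad(|y|\le1).$$

(iii) One of the following holds:

- (R) $R_n/n\to_P\infty$.
- (T) Part (ii) also holds for $k=2$, and $E(|u_t|^{4+\gamma}\mid\mathcal F_{t-1})\le C_0$.

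**Assumption 3.** $K$ is symmetric, $0\le K\le C_0\psi$, and $\kappa_2=\int K^2>0$.

**Assumption 4.** Under $H_0$,
$$\hat u_{t+1}-u_{t+1}=n^{-1/2}\alpha_n'\Gamma_n(x_t)+r_t.$$
Here $\Gamma_n$ is a nonrandom vector function of fixed dimension, and $\alpha_n$, $n^{-1}\sum_t|\Gamma_n(x_t)|^{2+\gamma}$ and $n\sum_tr_t^2$ are all $O_P(1)$.

**Assumption 5.** $h\to0$. In addition, either $h\log^an\to0$ for every $a>0$, or $R_n\asymp_Pq_n$ for some constants $q_n$.

Assumption 1 imposes no contraction and no condition on characteristic roots. The WP regressor
$$x_t=\rho_nx_{t-1}+\sum_{k\ge0}\phi_k\epsilon_{t-k},\qquad x_0=0,\quad\phi_0=1,\quad\sum_k|\phi_k|<\infty,\tag{2.1}$$
corresponds to $\mu_t=\rho_nz_{t-1}$, with $\nu_t$ equal to $\sum_{1\le j<t}\phi_jz_{t-j}$ plus an $\mathcal F_0$-measurable term. The assumption also allows vector autoregressions of any cointegrating rank, Lipschitz nonlinear autoregressions, breaks and deterministic trends. The second option in (iii) holds under bounded Fisher information. It admits fractional and tempered fractional integration of any positive order, since these filters have summable autoregressive coefficients.

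Assumption 2 holds for i.i.d. Gaussian pairs $(\epsilon_t,u_t)$ with any correlation, including $u_t=\epsilon_t$. It allows time-varying variances, and $\epsilon_t$ need not have a mean. The case $k=1$ of (ii) says that the regression of $u_t$ on $\epsilon_t$ does not depend on the past. WP have no such condition, but Theorem 3.3 shows that it cannot simply be omitted.

Assumption 4 is a Taylor expansion at the usual parametric rate. For least squares in a model that is linear in $\theta$, it holds with $r_t=0$, provided the normalized regression functions $\Gamma_n$ satisfy the moment bound and their sample second moment matrix has an $O_P(1)$ inverse. Assumption 5 holds for every bandwidth that decays as a power of $n$.

Some of our regularity conditions are more restrictive than those of WP. We use a Hölder density and the envelope $\psi$, where they use a characteristic function condition and moment conditions. We also take the conditional variance to be nonrandom rather than convergent, the leading coefficient $\phi_0$ to be nonzero, and $\hat\theta$ to attain the parametric rate. As in WP, serially correlated errors are excluded.

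## 3. Main results on specification

The main theorem requires only that the normalizer not be too small.

**Theorem 3.1.** *Let Assumptions 1–5 and $H_0$ hold. If*
$$V_n\to_P\infty\qquad\text{and}\qquad nh^d=O_P(V_n^2),\tag{3.1}$$
*then $Z_n\to_DN(0,1)$.*

The next result gives conditions on the model that imply (3.1).

**Theorem 3.2.** *Let Assumptions 1–5 and $H_0$ hold. Then (3.1) holds, and so $Z_n\to_DN(0,1)$, in each of the following cases.*

*(a) Condition (R) holds and $h^dR_n\to_P\infty$.*

*(b) Condition (T) holds and $nh^d\to\infty$. Moreover, uniformly in $t$ and $n$, the increments $x_t-x_{t-1}$ are tight and $p_{2t}$ is bounded away from zero on compact sets.*

Part (b) covers any number of integrated regressors, with or without drift, long memory or finite variance. Its condition $nh^d\to\infty$ is the one familiar from independent data.

For part (a), suppose that the variables $x_t/D_n$ are uniformly tight for some $D_n\ge1$. With probability close to one, half of the sample then lies in $O(D_n^d)$ cubes of diameter one. The Cauchy–Schwarz inequality gives
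$$n^2/D_n^d=O_P(R_n).\tag{3.2}$$
So $D_n^d=o(n)$ and $n^2h^d/D_n^d\to\infty$ are sufficient. In particular we obtain the following.

**Corollary 3.1.** *Let $d=1$ and let $x_t$ follow (2.1), with i.i.d. innovations of mean zero and finite variance. Suppose that Assumptions 1(i), 2(i)–(ii), 3, 4 and $H_0$ hold, and that $h\to0$ and $n^{3/2}h\to\infty$. Then $Z_n\to_DN(0,1)$ in each of the following cases.*

*(a) $\rho_n=1+\kappa/n$ and $\sum_k\phi_k\ne0$.*

*(b) $\rho_n$ is any sequence with $|\rho_n|\le1+C_0/n$, and $h\log^an\to0$ for every $a$.*

Because the sequence in (b) is arbitrary, the normal approximation is uniform over stationary, mildly integrated and near unit roots whenever Assumption 4 holds uniformly.

The first condition in (3.1) cannot be weakened. Take an indicator kernel, $\hat\theta=\theta$, and errors that are independent random signs. On $\{V_n\le A\}$, the statistic lies in a finite set depending only on $A$, so a normal limit forces $V_n\to_P\infty$. By Section 5.1 this forces $h^dR_n\to_P\infty$, which in Corollary 3.1(a) means $n^{3/2}h\to\infty$. We do not claim that the second condition in (3.1), or the logarithmic condition in Assumption 5, is necessary.

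Our last result concerns the restriction on endogeneity.

**Theorem 3.3.** *Let $x_t$ be a standard Gaussian random walk, $K=1_{[-1,1]}$, $h=n^{-1/3}$ and $\hat\theta=\theta$. There are $\mathcal F_t$-measurable signs $c_t$, not depending on $n$, such that the errors $u_{t+1}=c_t\epsilon_{t+1}$ satisfy Assumptions 1–5 of WP, but $Z_n$ does not converge in distribution to $N(0,1)$.*

Thus Theorem 3.1 of WP needs an additional hypothesis. Its proof shows that the statistic is asymptotically orthogonal to the partial sums of $u_t$. The limiting variance, however, is a functional of the partial sums of $\epsilon_t$.

To outline our argument, the leading term of $S_n/2$ is the martingale $\sum_tu_{t+1}Y_t$, where $Y_t=\sum_{s<t}u_{s+1}K_{st}$. We approximate its conditional variance, and also $V_n^2/2$, by a smooth function of $z_1,\dots,z_n$. For a bounded function $F$ of this approximation, the dependence between $F$ and the martingale is governed by $\sum_tY_tE(u_{t+1}F\mid\mathcal F_t)$. As $x_t$ ranges over a cube of side $\sqrt h$, the first factor averages to nearly zero. The next section shows that the second factor is nearly constant.

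## 4. Stability of martingale coefficients

From now on $E_t=E(\cdot\mid\mathcal F_t)$. The positive constants $C$ and $c$ may change from line to line and do not depend on $n$ or $h$.

Partition $\mathbb R^d$ into cubes of side $b\le1$. Let $\mathcal C_t$ be the $\sigma$-field generated by $\mathcal F_{t-1}$ and the cube containing $x_t$. Let $F=F(z_1,\dots,z_n)$, where $F(\cdot)$ is an $\mathcal F_0$-measurable continuous real function bounded by one. Denote by $\delta_t$ the largest change in $F$ when $z_t$ moves by at most $\sqrt d\,b$ and all other $z_s$, including the later ones, are held fixed.

**Theorem 4.1.** *Suppose that Assumption 1 holds, together with Assumption 2(ii) for $k=0$. Let $m_t$ be nonrandom functions with $Em_t(\epsilon_t)=0$, whose absolute values and Lipschitz constants are at most $A$. Put $\beta_t=E_t\{m_{t+1}(\epsilon_{t+1})F\}$. Then*
$$\sum_{t=1}^nE\{\beta_t-E(\beta_t\mid\mathcal C_t)\}^2\le CA^2\Big(b^\gamma+\sum_{t=1}^nE\delta_t^2\Big).$$

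No impulse response of the system appears in this bound, which is why persistence plays no role. The proof uses geometric means of densities, a device going back to Kakutani (1948). Our use of the theorem resembles the contrast between noise sensitivity and stability in Benjamini, Kalai and Schramm (1999).

*Proof.* We work conditionally on $\mathcal F_0$. The differences $\dot F_t=E_tF-E_{t-1}F$ are functions of $z_1,\dots,z_t$, and $\sum E\dot F_t^2\le1$. Since $\beta_t=E_t\{m_{t+1}(\epsilon_{t+1})\dot F_{t+1}\}$,
$$\sum_tE\beta_t^2\le\max_tEm_t^2(\epsilon_t).\tag{4.1}$$
We may therefore assume that $b$ is small.

Fix $t<n$, the values $z_1,\dots,z_{t-1}$, and two values $y,y'$ of $z_t$ with $|y-y'|\le\sqrt d\,b$. Let $P_y$ and $P_{y'}$ be the resulting laws of $(z_{t+1},\dots,z_n)$. Let $g_j$ and $g_j'$ be their transition densities for $z_{t+j}$, evaluated at the same intermediate values. These are translates of one another by at most $\sqrt d\,a_jb$. Hence $\|\sqrt{g_j}-\sqrt{g'_j}\|_{L^2}\le H_j$, where $H_j=C(a_jb)^{\gamma/2}$ or $H_j=Ca_jb$ in the two cases of Assumption 1(iii). In both cases $\sum_jH_j\le Cb^{\gamma/2}$.

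Put $\alpha_j=\int\sqrt{g_jg'_j}\ge1-H_j^2/2$, and let $\tilde P$ have transition densities $\sqrt{g_jg'_j}/\alpha_j$. This law is symmetric in $y$ and $y'$. Its density process with respect to $P_y$ is
$$L_j=\prod_{i\le j}\alpha_i^{-1}\sqrt{g_i'/g_i}.$$
The $i$th factor has conditional mean one and conditional variance at most $\alpha_i^{-2}-1\le CH_i^2$. Thus $\|L_j\|\le C$ and $\|L_j-L_{j-1}\|\le CH_j$ in $L^2(P_y)$.

Regard $m_{t+1}(\epsilon_{t+1})$ as a function of $z_{t+1}$. Call it $m$ when $z_t=y$ and $m'$ when $z_t=y'$, and put $\Upsilon=m-\tilde Em$. We have $|\tilde Em|\le CAH_1$ and $|m-m'|\le CAb$. So $\Upsilon$ is uniformly within $CAb^{\gamma/2}$ of both $m$ and $m'$.

Under $P_y$, the variable $\Upsilon L_{n-t}-m$ has mean zero. Its first martingale difference is $\Upsilon L_1-m$, of norm at most $CAb^{\gamma/2}$. The later ones are $\Upsilon(L_j-L_{j-1})$, of norm at most $CAH_j$. Pairing these with the martingale differences of $F$ gives, at $z_t=y$,
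$$|\tilde E\{\Upsilon F(y,\cdot)\}-\beta_t|\le CA\Big\{b^{\gamma/2}(E_t\dot F_{t+1}^2)^{1/2}+\sum_{j\ge2}H_j(E_t\dot F_{t+j}^2)^{1/2}\Big\}.$$
The same bound holds at $y'$, with the same $\Upsilon$ and $\tilde P$. Also, since $\|L_{n-t}\|\le C$,
$$|\tilde E[\Upsilon\{F(y,\cdot)-F(y',\cdot)\}]|\le CA(E_t\delta_t^2)^{1/2}.$$

Let $\Theta_t$ be the sum of the last two right-hand sides. Then $|\beta_t(y)-\beta_t(y')|\le\Theta_t(y)+\Theta_t(y')$. Drawing $y$ and $y'$ independently given $\mathcal C_t$ yields
$$E\{\beta_t-E(\beta_t\mid\mathcal C_t)\}^2\le2E\Theta_t^2.$$
Sum over $t$ and apply Minkowski's inequality. ∎

## 5. Proofs of Theorems 3.1–3.3

Six propositions come first. They use Assumptions 1–3, with $h\le1$. By the BDG inequality we mean $E\max_t\|M_t\|^p\le C_pE(\sum_t\|M_t-M_{t-1}\|^2)^{p/2}$, valid for $p\ge1$ and Hilbert space martingales starting at zero.

The function $\psi$ changes by a bounded factor under bounded shifts, and
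$$\psi\le C\,\psi*\psi,\qquad\int\psi(y/h)\psi(x-y)\,dy\le Ch^d\psi(x).\tag{5.1}$$
For the second bound, split the integral at $|y|=|x|/2$.

Write $v_t=u_{t+1}$ and $\bar x_t=x_t-\epsilon_t$, and define
$$Q_t=\int\Big\{\sum_{s\le t}\psi(x-\bar x_s)\Big\}^2dx,\qquad Q=Q_n,\qquad Q^x=\int\Big\{\sum_{s\le n}\psi(x-x_s)\Big\}^2dx.$$
Both $Q$ and $Q^x$ lie between $c_1n$ and $Cn^2$, where $c_1=\int\psi^2$. Note that $Q_t$ is $\mathcal F_{t-1}$-measurable.

Fix $q\ge c_1n$. Constants will not depend on $q$. Put
$$I_t=1(Q_t\le q),\qquad\psi_t(x)=I_t\psi(x-\bar x_t),\qquad\ell=\sum_t\psi_t,\qquad\tau^2=h^dq.$$
Let $\Delta=h+\tau^{-1}$ under (T), and $\Delta=h+\tau^{-1}+n/q$ under (R). Bounds involving $\Delta$ are asserted for $\Delta\le1$.

We have $\int\ell^2\le q$, and hence $\sup\ell\le C\sqrt q$. For every $\mathcal F_{t-1}$-measurable function $g\ge0$,
$$I_tE_{t-1}\{(1+v_{t-1}^4)g(x_t)\}\le C\int g\psi_t.\tag{5.2}$$
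With $k_s(x)=I_sK[(x-x_s)/h]$, define the random functions
$$M_t=\sum_{s\le t}v_sk_s,\qquad D_t=\sum_{s\le t}v_s^2k_s^2,\qquad O_t=M_t^2-D_t=2\sum_{s\le t}v_sk_sM_{s-1}.$$
Set $Y_t=I_tM_{t-1}(x_t)$ and $Y_t'=I_tD_{t-1}(x_t)$. On $\{Q\le q\}$, all these quantities agree with their unstopped versions, in which $I_t\equiv1$.

**Proposition 5.1.** *(i) Let $w_s\ge0$ be $\mathcal F_{s+1}$-measurable, with $E_sw_s\le\omega_1$ and $E_sw_s^2\le\omega_2^2$. Put $\ell^w(y)=\sum_sI_sw_s\psi(y-x_s)$. Then*
$$E\int(\ell^w)^2\le C(\omega_1^2q+\omega_2^2n),\qquad E\sum_sI_sw_s\ell(x_s)\le C(\omega_1q+\omega_2\sqrt{nq}).$$

*(ii) Let $g_s$ be $\mathcal F_s$-measurable functions with $\int g_s^2(x)\psi(x-y)dx\le\omega I_s\psi(y-x_s)$ for all $y$. Then*
$$E\sum_t\int\Big(\sum_{s\le t-2}v_sg_s\Big)^2\psi_t\le C\omega q.$$

*(iii) The following bounds hold:*
$$E\sum_t\int(M_{t-2}^2+D_{t-2}+k_{t-1})\psi_t\le C\tau^2,\tag{5.3}$$
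$$E\sum_tY_t^2+E\sum_{s<t}I_t(1+v_s^2)(1+v_t^2)K_{st}\le C\tau^2,\tag{5.4}$$
$$E\sum_t\int k_t(M_{t-1}^2+D_{t-1})\le Ch^d\tau^2.\tag{5.5}$$

*Proof.* (i) Given $\mathcal F_{s-1}$, the $s$th term of $\ell^w(y)$ has mean at most $C\omega_1\psi_s(y)$. The centered terms are martingale differences along even indices and along odd indices. Their sum therefore has expected squared $L^2(dy)$ norm at most $C\omega_2^2n$. This gives the first bound. The second follows from $\sum I_sw_s\ell(x_s)\le C\int\ell^w\ell$.

(ii) Put $X(y)=\max_t\int(\sum_{s\le t}v_sg_s)^2\psi(\cdot-y)$. By (5.1), the sum in question is at most $C\int X\ell$. The BDG inequality in $L^2(\psi(x-y)dx)$, with $p=4$, gives $EX(y)^2\le C\omega^2E\ell^w(y)^2$ for $w_s=v_s^2$. Now use (i) and Cauchy–Schwarz.

(iii) Parts (i) and (ii), with (5.1) and $n\le Cq$, give (5.3). For (5.4) and (5.5), separate the term with index $t-1$ and apply (5.2), followed by (5.3) or part (i). ∎

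Let $\Psi(y)=\min(y,y^2)$ for $y\ge0$.

**Proposition 5.2.** $\sum_tE\{\Psi(v_t^2Y_t^2/\tau^2)+\Psi(v_t^2Y_t'/\tau^2)\}\le C\Delta^c$.

*Proof.* The factor $v_t^2$ can be dropped because $E_tv_t^4\le C$. Both $Y_t^2$ and $Y'_t$ are at most
$$2I_t(v_{t-1}^2k_{t-1}^2+D_{t-2}+|O_{t-2}|)(x_t).$$
By (5.2), the first term contributes at most $Cnh^d/\tau^4\le C\tau^{-2}$.

For nonnegative numbers, $\Psi(\sum y_s)\le\sum\Psi(y_s)+\sum_{s\ne r}y_sy_r$. Put $w_s=v_s^2\min(1,v_s^2/\tau^2)$. The other two terms then contribute at most
$$\frac CqE\sum_sI_sw_s\ell(x_s)+\frac{C\sqrt q}{\tau^4}E\int\Big(\sum_sv_s^2k_s^2D_{s-1}+\max_tO_t^2\Big).$$
The second part is at most $Cq^{-1/2}\le C/\tau$, by Doob's inequality and (5.5). For the first, use Proposition 5.1(i) with $\omega_1=C\tau^{-2}$. Take $\omega_2=C$ under (R), and $\omega_2=C\tau^{-\gamma/2}$ under (T). ∎

We will use this proposition through the following observation. Suppose $X_t\ge0$ is $\mathcal F_{t+1}$-measurable, $\sum E\Psi(X_t)\le C\Delta^c$, and $\chi_t$ is bounded and $\mathcal F_{t-1}$-measurable. Truncating at one, and separating even from odd indices, gives
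$$E\Big|\sum_t\chi_t(X_t-E_{t-1}X_t)\Big|\le C\Delta^c.\tag{5.6}$$

From now on, the cubes defining $\mathcal C_t$ have side $b=\sqrt h$.

**Proposition 5.3.** *For every nonrandom measurable $\Gamma$ with $|\Gamma|\le1$,*
$$E\sum_t|E_{t-1}(Y_t^2-Y_t')|\le Ch^c\tau^2,\qquad E\sum_t[E\{\Gamma(x_t)Y_t\mid\mathcal C_t\}]^2\le Ch^c\tau^2.$$

*Proof.* For a cube $B$, let $\pi_{tB}=I_t\inf_{x\in B}p_{0t}(x-\bar x_t)$. Then
$$0\le I_tp_{0t}(x-\bar x_t)-\pi_{tB}\le Cb^\gamma\psi_t(x)\quad(x\in B),\qquad\sum_B\Big(\sum_t\pi_{tB}\Big)^2\le Cb^{-d}q.\tag{5.7}$$

We have $Y_t^2-Y_t'=I_t(O_{t-2}+2v_{t-1}k_{t-1}M_{t-2})(x_t)$. By (5.2), (5.5) and Cauchy–Schwarz, the second term contributes at most $C(nh^d\cdot h^d\tau^2)^{1/2}\le Ch^{d/2}\tau^2$.

In the first term, replace the conditional density of $x_t$ by $\pi_{tB}$ on each cube. By (5.3), this costs at most $Cb^\gamma\tau^2$. Doob's inequality and (5.5) give
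$$\sum_BE\max_t\Big(\int_BO_t\Big)^2\le CE\sum_{s,B}\Big(\int_Bk_sM_{s-1}\Big)^2\le Ch^dE\sum_s\int k_sM_{s-1}^2\le Ch^{2d}\tau^2.$$
By (5.7), what remains is at most $C(b^{-d}q\,h^{2d}\tau^2)^{1/2}=C(h/b)^{d/2}\tau^2$. This proves the first assertion.

For the second, let $\mathsf A$ replace a function by its average on each cube. Split the density as in (5.7), and use $(y_1+y_2)^2/(w_1+w_2)\le y_1^2/w_1+y_2^2/w_2$. For $\mathcal F_{t-1}$-measurable $g$, this yields
$$I_tE_{t-1}[E\{g(x_t)\mid\mathcal C_t\}]^2\le C\int\{(\mathsf Ag)^2+b^\gamma g^2\}\psi_t.\tag{5.8}$$
Take $g=\Gamma M_{t-2}$. The functions $g_s=\mathsf A(\Gamma k_s)$ are bounded by $C(h/b)^d$, so Proposition 5.1(ii) applies with $\omega=C(h/b)^dh^d$. Together with (5.3), this gives a total of at most $Ch^c\tau^2$.

For the remaining term of $Y_t$, write $k=I_tk_{t-1}(x_t)$. Hölder's inequality and (5.8) give
$$E\{E(|v_{t-1}|k\mid\mathcal C_t)\}^2\le(Ev_{t-1}^4k)^{1/2}\big[E\{E(k\mid\mathcal C_t)\}^3\big]^{1/2}\le Ch^{d+c}.$$
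Summing over $t$ completes the proof. ∎

We next construct a smooth approximation to the variance. Put $\eta=h^{\gamma/16}$ and $m_{kt}=p_{kt}/p_{0t}$. Let $\tilde p_{kt}$ be the convolution of $p_{kt}$ with a smooth, compactly supported probability density of scale $\eta$. Then $|\tilde p_{kt}-p_{kt}|\le C\eta^\gamma\psi$ and $|\nabla\tilde p_{kt}|\le C\psi/\eta$.

For $k=1$, and for $k=2$ under (T), define
$$\tilde m_{kt}=\tilde p_{kt}/(\tilde p_{0t}+\eta^{\gamma/2}\psi).$$
This function is bounded by $C/\eta$ and has Lipschitz constant at most $C\eta^{-2}$. Moreover,
$$|\tilde m_{kt}-m_{kt}|\le C(1+|m_{kt}|)\frac{\eta^{\gamma/2}\psi}{p_{0t}+\eta^{\gamma/2}\psi}.$$
The last ratio is at most one, and its mean under $p_{0t}$ is $O(\eta^{\gamma/2})$. Hölder's inequality therefore gives
$$E(\tilde m_{kt}-m_{kt})^2(\epsilon_t)\le Ch^c.\tag{5.9}$$
Under (R), set $\tilde m_{2t}\equiv\sigma_t^2$ and $p_{2t}=\tilde p_{2t}=0$ instead. In both cases define
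$$U^0=\sum_{t=2}^n\sigma_{t+1}^2\Big\{\sum_{s\le t-2}v_s^2\,p_{0t}(x_s-\bar x_t)+p_{2t}(x_{t-1}-\bar x_t)\Big\}.$$
Let $U$ be the same sum with $\tilde m_{2,s+1}(\epsilon_{s+1})$ in place of $v_s^2$, and $\tilde p_{kt}$ in place of $p_{kt}$. Given $\mathcal F_0$, it is a function of $z_1,\dots,z_n$.

**Proposition 5.4.** *Any two of*
$$\sum_tE_{t-1}(v_t^2Y_t^2),\qquad\sum_tv_t^2Y_t',\qquad\kappa_2h^dU^0,\qquad\kappa_2h^dU$$
*differ by a variable $X$ satisfying $E|X|1(Q\le q)\le C\Delta^c\tau^2$.*

*Proof.* By Proposition 5.3 and (5.6), each of the first two quantities is this close to $\sum\sigma_{t+1}^2E_{t-1}Y_t'$. Splitting the integral at $|y|=h^{-1/2}$ shows that
$$\int K^2(y)|p_{kt}(e+hy)-p_{kt}(e)|\,dy\le Ch^c\psi(e).\tag{5.10}$$
With Proposition 5.1(i), this gives the comparison with $\kappa_2h^dU^0$. Under (R), the omitted terms with $s=t-1$ total at most $Cnh^d\le C\Delta\tau^2$.

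It remains to pass from $U^0$ to $U$. Under (R), use (5.7) with cubes of side $b'=(n/q)^{1/(2d)}$. The martingales $\sum_{s\le t}(v_s^2-\sigma_{s+1}^2)1(x_s\in B)$ have expected squared maxima whose sum over $B$ is at most $Cn$. Replacing $v_s^2$ by $\sigma_{s+1}^2$ thus costs at most
$$C(b')^\gamma q+C\{(b')^{-d}qn\}^{1/2}\le C\Delta^cq.$$

Under (T), the variables $v_s^2-m_{2,s+1}(\epsilon_{s+1})$ are martingale differences for the filtration enlarged by all the innovations. Call their absolute values $w_s$. Their coefficients in $U^01(Q\le q)$ are known at time zero in that filtration, and are at most $CI_s\ell(x_s)$. By the BDG inequality with $p=1$, replacing $v_s^2$ by $m_{2,s+1}(\epsilon_{s+1})$ costs at most
$$C\big(\sqrt q\,E\max_sw_s\big)^{1/2}\Big(E\sum_sI_sw_s\ell(x_s)\Big)^{1/2}\le Cq^{3/4}n^{1/(4+\gamma)}\le C\Delta^cq.$$

In either case, the remaining replacements cost at most $Ch^cq$, by (5.9) and Proposition 5.1(i). ∎

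**Proposition 5.5.** *We have $R_n\asymp_PQ$, $U^0=O_P(Q)$ and $Q\le CU^0+O_P(n)$.*

*Proof.* Use the decomposition in the proof of Proposition 5.1(i), without stopping. With $w_s=v_s^2$ it gives $U^0=O_P(Q)$. With $w_s=1$ it gives $Q^x\asymp_PQ$, because we also have $E_{s-1}\psi(y-x_s)\ge c\psi(y-\bar x_s)$. By Young's inequality, $Q^x$ and $R_n$ are both comparable to the sum of squared occupation counts of unit cubes. Hence $R_n\asymp_PQ$.

By Assumption 2, there are a constant $r>0$ and bounded nonrandom points $e_t$ such that $p_{0t}\ge c$ within distance $2r$ of $e_t$. Classify the indices $t$ by the cube $B$ of diameter $r$ that contains $\bar x_t+e_t$. If $n_B$ are the class sizes, then $Q\le C\sum n_B^2$.

Put $w_s=\min(1,v_s^2)1(|\epsilon_s-e_s|\le r)$, so that $E_{s-1}w_s\ge c$. If $s$ and $t$ are in the same class, then $v_s^2p_{0t}(x_s-\bar x_t)\ge cw_s$. Let $\Xi_B$ be the largest absolute partial sum of $w_s-E_{s-1}w_s$ over class $B$. Class membership is predictable, so Doob's inequality along even and odd indices gives $\sum_BE\Xi_B^2\le Cn$. Finally,
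$$U^0\ge\sum_B(cn_B^2-Cn_B-Cn_B\Xi_B)\ge cQ-Cn-C\sum_B\Xi_B^2.\qquad∎$$

Put $T=\tau^{-1}\sum_tv_tY_t$ and $\Lambda=\kappa_2U/q$.

**Proposition 5.6.** *Fix $A\ge1$. Let $F=\chi(\Lambda,Q/q)$, where $\chi$ is real, is bounded by one, has Lipschitz constant at most $\mathcal L\ge1$, and vanishes unless $\Lambda\le A$ and $Q\le q$. Then, for $|\lambda|\le A$,*
$$|E\{(e^{i\lambda T+\lambda^2\Lambda/2}-1)F\}|\le C_A\mathcal L\Delta^c.$$

*Proof.* Let $J_t$ be the indicator of $\sum_{s\le t}E_{s-1}(v_s^2Y_s^2)\le(A+1)\tau^2$. Define
$$\xi_t=J_tv_tY_t/\tau,\qquad\varsigma_t^2=E_{t-1}\xi_t^2,\qquad X_t=\exp\sum_{s\le t}(i\lambda\xi_s+\lambda^2\varsigma_s^2/2).$$
The process $X_t$ is bounded, and $X_{t-2}J_t$ is $\mathcal F_{t-1}$-measurable. By Proposition 5.4, $P(F\ne0,J_n=0)\le C\Delta^c$, and it suffices to bound $E\{(X_n-1)F\}$.

Let $\varphi(y)=y^2\min(1,|y|)$ and $\zeta_t=|\xi_t|+\varsigma_t$. The function $\varphi(\sqrt y)$ is comparable to a convex function, and $\varphi(y)=|y|\Psi(y^2)^{1/2}$. So Jensen's inequality, (5.4) and Proposition 5.2 give $\sum E\varphi(\zeta_t)\le C\Delta^c$. We also have
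$$|X_t-X_{t-1}|\le C\min(1,\zeta_t),\qquad\min(1,\zeta_{t-1})\zeta_t^2\le\varphi(\zeta_{t-1})+\varphi(\zeta_t).$$
Taylor expansion therefore yields
$$X_n-1=i\lambda\sum X_{t-2}\xi_t+i\lambda\sum(X_{t-1}-X_{t-2})\xi_t-\frac{\lambda^2}2\sum X_{t-2}(\xi_t^2-\varsigma_t^2)+O\Big(\sum\varphi(\zeta_t)\Big).$$
The second sum is a martingale with second moment at most $C\Delta^c$. The third is covered by (5.6). For the first,
$$E(X_{t-2}\xi_tF)=\tau^{-1}E\big[X_{t-2}J_tY_t\,E_t\{m_{1,t+1}(\epsilon_{t+1})F\}\big].$$

Let $\beta_t$ be as in Theorem 4.1, with $m_t=\tilde m_{1t}-E\tilde m_{1t}(\epsilon_t)$. Inequality (4.1) holds for any centered square integrable functions. By (5.4) and (5.9), replacing the inner conditional expectation by $\beta_t$ thus costs at most $Ch^c$ in total. Splitting $\beta_t$ into $E(\beta_t\mid\mathcal C_t)$ and a remainder, and using Proposition 5.3 on the first part, we obtain
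$$\tau^{-1}\Big|\sum_tE(X_{t-2}J_tY_t\beta_t)\Big|\le Ch^c+C\Big[\sum_tE\{\beta_t-E(\beta_t\mid\mathcal C_t)\}^2\Big]^{1/2}.\tag{5.11}$$

To apply Theorem 4.1, move $z_t$ by at most $\sqrt d\,b$. By Assumption 1(ii), the resulting changes in $x_s$, $\bar x_s$ and $\epsilon_s$, summed over $s$, are at most $Cb$. In particular, $Q$ and $Q^x$ change by bounded factors. The derivative of $U$ or $Q$ in any one of these arguments is at most
$$C\eta^{-2}\sup_y\sum_s\{\psi(y-\bar x_s)+\psi(y-x_s)\}\le C\eta^{-2}(Q+Q^x)^{1/2}.$$
Hence
$$\delta_t\le C\mathcal Lb\,\eta^{-2}q^{-1}(Q+Q^x)^{1/2}1(Q\le Cq).$$
Proposition 5.1(i), applied at level $Cq$, gives $\sum E\delta_t^2\le C\mathcal L^2h\eta^{-4}$. By Theorem 4.1, the sum on the right of (5.11) is at most
$$C\eta^{-4}(h^{\gamma/2}+\mathcal L^2h\eta^{-4})\le C\mathcal L^2h^{\gamma/4}.\qquad∎$$

### 5.1. Proof of Theorem 3.1

Put $\tau_n^2=h^dQ$ and $\hat e_t=\hat u_{t+1}-u_{t+1}$. Let $S_n^0$ and $V_n^0$ be the statistics computed from the true errors. Assumption 4 gives $\sum\hat e_t^2=O_P(1)$ and $\max|\hat e_t|=O_P(n^{-c})$.

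*The normalizer.* Summing (5.4) over the $O(\log n)$ dyadic ranges of $Q$ gives
$$\sum_{s\ne t}(1+v_s^2)(1+v_t^2)K_{st}=O_P(\tau_n^2\log n).$$
Minkowski's inequality then gives $V_n=V_n^0+o_P(\tau_n)$. For fixed $A$, (5.4) shows that $V_n^01(\tau_n\le A)=O_P(1)$. So $V_n\to_P\infty$ implies $\tau_n\to_P\infty$.

Whenever $\tau_n\to_P\infty$, there are nonrandom sets $\mathcal Q_n$ of powers of two with two properties. They contain every power of two in $[Q,4Q]$ with probability tending to one, and
$$\sum_{q\in\mathcal Q_n}\Delta^c\to0\qquad\text{for every }c>0.\tag{5.12}$$
Indeed, take $c_1n\le q\le Cn^2$ and $h^dq\ge A_n$, where $A_n\to\infty$ slowly. Under (R), require also $q\ge A_nn$. Under the second option in Assumption 5, require also $hq_n\le q\le q_n/h$. The powers of $\tau^{-1}$ and $n/q$ then sum geometrically, and $h^c|\mathcal Q_n|\to0$.

By Markov's inequality and (5.12),
$$E|X|1(Q\le q)\le C\Delta^c\tau^j\ \text{ for all }q\in\mathcal Q_n\quad\Longrightarrow\quad X=o_P(\tau_n^j).\tag{5.13}$$
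Propositions 5.4 and 5.5 now give
$$V_n^2=2\kappa_2h^dU^0+o_P(\tau_n^2)=2\kappa_2h^dU+o_P(\tau_n^2).\tag{5.14}$$
By Proposition 5.5 and (3.1), $\tau_n^2\le O_P(V_n^2)+o_P(\tau_n^2)$. Hence $V_n\asymp_P\tau_n$ and $U\asymp_PQ$.

*Normality with the true errors.* Let $Z_n^0=S_n^0/(2\sqrt{\kappa_2h^dU})$, which equals $T/\sqrt\Lambda$ on $\{Q\le q\}$. Choose a Lipschitz function $\chi_0\ge0$, supported in $[1/4,1]$, with $\sum_{k\in\mathbb Z}\chi_0(y/2^k)=1$ for $y>0$. Choose a Lipschitz function $\chi_1$ with values in $[0,1]$ and compact support in $(0,\infty)$. Put $F_q=\chi_0(Q/q)\chi_1(\Lambda)$. Since $U\asymp_PQ$, we can make
$$\limsup_nE\Big(1-\sum_{q\in\mathcal Q_n}F_q\Big)$$
arbitrarily small by taking $\chi_1=1$ on a large enough interval.

Fix $\lambda$. Split $\chi_1$ into $O(1/\delta)$ nonnegative pieces, each with support of length $\delta$ and Lipschitz constant $O(1/\delta)$. For a piece whose support contains $y_j$, put $\lambda_j=\lambda/\sqrt{y_j}$. When $\Lambda$ is in this support,
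$$e^{i\lambda T/\sqrt\Lambda}-e^{-\lambda^2/2}=e^{-\lambda^2/2}(e^{i\lambda_jT+\lambda_j^2\Lambda/2}-1)+O\{\delta(1+|T|)\}.$$
Proposition 5.6 and the bound $E|T|\le C$ give
$$|E\{(e^{i\lambda Z_n^0}-e^{-\lambda^2/2})F_q\}|\le C(\delta+\delta^{-2}\Delta^c).$$
Take $\delta=\Delta^{c/3}$ and sum over $q\in\mathcal Q_n$. By (5.12), $Z_n^0\to_DN(0,1)$.

*The effect of estimation.* It remains to show that $S_n-S_n^0=o_P(\tau_n)$. The matrix $(K_{st})_{s\ne t}$ and its triangular parts have operator norm at most the unstopped version of $\mathcal N=\sup_x\sum_sk_s(x)$.

Let $N_j(x)$ be the $j$th elementary symmetric function of the numbers $I_s\psi[(x-x_s)/h]\le1$. Then $(N_1-2)_+^3\le6N_3$, and $N_1\ge c\mathcal N$ on some ball of radius $h$. Conditioning twice on the past, and then using Proposition 5.1(i), we get
$$E(c\mathcal N-2)_+^3\le Ch^{-d}E\int N_3\le C\sqrt q\,E\int N_2\le Ch^d\sqrt q\,E\int N_1\ell\le Ch^{d/2}\tau^3.$$
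Thus $E\mathcal N^2\le C\Delta^c\tau^2$, and the operator norm is $o_P(\tau_n)$ by (5.13). It follows that $\sum_{s\ne t}\hat e_s\hat e_tK_{st}$ and $\sum_{s\ne t}r_sv_tK_{st}$ are both $o_P(\tau_n)$.

For each coordinate $\Gamma$ of $\Gamma_n$, two sums remain:
$$n^{-1/2}\sum_tI_tv_t\sum_{s<t}\Gamma(x_s)K_{st},\qquad n^{-1/2}\sum_t\Gamma(x_t)Y_t.$$
In the first, set $\Gamma(x_s)$ to zero once $\sum_{j\le s}\Gamma^2(x_j)>An$. For large $A$, this changes nothing with probability close to one. The result is a martingale with second moment at most $CA\,E\mathcal N^2$, so (5.13) applies.

In the second, split $\Gamma$ at the level $h^{-a}$. By Cauchy–Schwarz and Assumption 4, the large part contributes $O_P(1)h^{a\gamma/2}(\sum Y_t^2)^{1/2}$. This is $o_P(\tau_n)$ by (5.4) and (5.13). For the bounded part, center each term given $\mathcal F_{t-1}$. By (5.4) and Proposition 5.3, its $L^1$ norm is at most $Ch^{-a}(n^{-1/2}+h^c)\tau$. Since $1\le\tau^2\le Ch^dn^2$, we have $n^{-1/2}\le Ch^{1/4}$. So (5.13) applies when $a$ is small. ∎

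### 5.2. Proofs of Theorem 3.2 and Corollary 3.1

In both cases of the theorem $\tau_n\to_P\infty$, so (5.14) holds. It is enough to prove $Q=O_P(U^0)$, for then $V_n^2\asymp_Ph^dQ\ge c_1nh^d$.

In case (a), this follows directly from Proposition 5.5. In case (b), the variables $x_{t-1}-\bar x_t=\epsilon_t-(x_t-x_{t-1})$ are uniformly tight. With probability close to one, half of them lie in a fixed compact set. The terms $p_{2t}(x_{t-1}-\bar x_t)$ then give $n=O_P(U^0)$, and Proposition 5.5 applies again.

In the corollary, $Ex_t^2\le Cn$, so (3.2) gives $n^{3/2}=O_P(R_n)$. This verifies (R) and $hR_n\to_P\infty$, and proves part (b).

For part (a), the coefficient $\sum_{i\le j}\rho_n^{j-i}\phi_i$ of $\epsilon_{t-j}$ in $x_t$ is bounded away from zero for $j_0\le j<t$, where $j_0$ is fixed and $n$ is large. The Kolmogorov–Rogozin concentration inequality then gives $P(|x_t-x_s|\le1)\le C(t-s)^{-1/2}$ for $s<t$. Hence $R_n\asymp_Pn^{3/2}$, and Assumption 5 holds. ∎

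### 5.3. Proof of Theorem 3.3

Let $x_t=W(t)$ for a standard Brownian motion $W$, with its natural filtration. We will choose signs with $c_0=1$ and $c_{t+1}=-c_t$ for even $t$.

The errors are then conditionally standard normal. The partial sums of $c_t$ are bounded, so by the martingale invariance principle the normalized partial sums of $\epsilon_t$ and $u_t$ converge jointly to a Brownian motion. This is Assumption 2 of WP. Their other assumptions are immediate for a constant null function. Our Propositions 5.1–5.5 also apply, since they do not involve $p_{1t}$.

Use the unstopped $Y_t$, and put $\bar Y_t=Y_t/(h\sqrt n)^{1/2}$. Consider the part of $Y_t$ with $L\le t-s<2L$, where $L\ge2$. Given $\mathcal F_{t-L+1}$, the density of $x_t$ is at most $CL^{-1/2}$. By the BDG inequality, this part has fourth moment at most
$$CL^{-1/2}E\int\Big(\sum_{L\le t-s<2L}v_s^2k_s^2\Big)^2\le Ch\sqrt L\,(1+h\sqrt L).$$
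Summing fourth roots over dyadic $L$, and adding the term with $s=t-1$, gives $E\bar Y_t^4\le C$.

For each $n$, express all variables in terms of the standard Brownian motion $G(r)=W(nr)/\sqrt n$. Let $l(r)$ be its local time at the point $G(r)$ up to time $r$. For each $r>0$ this is almost surely positive.

After time reversal at $t-1$, the sum $\sum_{s\le t-2}\epsilon_{s+1}^2p_{0t}(x_s-x_{t-1})$ is an additive functional of Brownian motion with invariant mean one. Its second moment is $O(t)$. By the ratio ergodic theorem, its ratio to the local time at zero tends to one in probability.

Now apply Propositions 5.3 and 5.4 and (5.10) with $q=An^{3/2}$, and let $A\to\infty$. The fourth moment bound supplies uniform integrability, and we obtain
$$\frac1n\sum_tE|E_{t-1}\bar Y_t^2-\kappa_2l(t/n)|\to0,\qquad\frac1n\sum_tE(E_{t-1}\bar Y_t)^2\to0.\tag{5.15}$$
We also obtain $Z_n=T_nF+o_P(1)$, where
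$$T_n=n^{-1/2}\sum_tc_t\bar Y_t\epsilon_{t+1},\qquad F=\Big(\kappa_2\int_0^1l(r)\,dr\Big)^{-1/2}.$$

The quantity $2\int_0^1l$ is the integral of the squared local time of $G$, and so is at least the reciprocal of the range of $G$. Hence $F$ has all moments and is not constant. By Itô's representation theorem, $F=EF+\int_0^1g\,dG$ for a predictable square integrable $g\ne0$.

Extend $g$ by zero beyond time one. Define
$$g_{nt}^*=nE_t\int_{t/n}^{(t+1)/n}g(r)\,dr,\qquad g_{nt}=E_{t-1}g^*_{nt}.$$
As step processes, both converge to $g$ in $L^2(dr\times dP)$. Therefore
$$E(T_nF)=\frac1n\sum_tE(c_t\bar Y_tg^*_{nt})=\frac1n\sum_tE(c_t\bar Y_tg_{nt})+o(1).$$

We now choose the signs. For $n=k!$ and even $t$ with $(k-1)!<t\le k!$, define recursively $c_t=\operatorname{sign}(\bar Y_tg_{nt})$, where $\operatorname{sign}0=1$. Along this subsequence, the terms with $t\le(k-1)!$ are negligible. For odd $t$, the product $c_tg_{nt}$ is $\mathcal F_{t-1}$-measurable, so these terms are negligible by (5.15). Thus
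$$E(T_nF)=\frac1n\sum_{t\text{ even}}E|\bar Y_tg_{nt}|+o(1).$$
By Hölder's inequality, the fourth moment bound and (5.15),
$$C\Big(\frac1n\sum_{t\text{ even}}E|\bar Y_tg_{nt}|\Big)^{2/3}\ge\frac1n\sum_{t\text{ even}}E\{\bar Y_t^2\min(1,|g_{nt}|)\}\to\frac{\kappa_2}2E\int_0^1l\,\min(1,|g|)\,dr>0.$$
So $E(T_nF)$ stays away from zero along $n=k!$. The sequence $T_nF$ is bounded in $L^{4/3}$, so convergence of $Z_n$ to $N(0,1)$ would force $E(T_nF)\to0$. ∎
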